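# Lower Bounds on Prediction Dimension of Consistent Convex Surrogates Beyond Indirect Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Finocchiaro, Frongillo and Waggoner bound the prediction dimension of a consistent convex surrogate in two steps: consistency implies indirect elicitation, and indirect elicitation in dimension $d$ places $d$-flats inside the level sets of the target. We strengthen both steps. A chain of $k$ successively broken ties improves the $d$-flat to a $(d-k)$-flat, and for discrete targets the surrogate need not attain its minimum. The new bound is not controlled by any function of elicitation complexity. Under arbitrarily small label noise, we give a discrete loss on $n$ labels whose convex elicitation complexity is at most $3$ and whose convex consistency dimension is $n-1$, the largest possible value. For a continuous loss the gap is $2$ versus $\infty$. Finally, for discrete losses on polytopes of full-support distributions, we show that consistency dimension equals, up to a cube, the dimension needed to elicit the set of *all* optimal reports.

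## 1 Introduction

Many learning algorithms minimize a convex surrogate over predictions in $\mathbb R^d$ and then convert the result to a target report through a link. The surrogate is consistent if nearly optimal surrogate predictions yield nearly correct reports. Since $d$ is the number of real-valued functions to be learned, one would like to know the least $d$ that permits consistency. This number is the convex consistency dimension, $\mathrm{cons}_{\rm cvx}$.

Finocchiaro, Frongillo and Waggoner (2021), henceforth FFW, give a general method for bounding it. They show that a consistent surrogate indirectly elicits the target, meaning that its exact minimizers link to correct reports. Thus $\mathrm{cons}_{\rm cvx}$ is at least the convex elicitation complexity $\mathrm{elic}_{\rm cvx}$, which they bound using flats. They propose that little is lost in passing to elicitation.

We show that almost everything can be lost, and give a lower bound that detects the difference. Indirect elicitation may choose any one report at a tie. A consistent surrogate must remain compatible with every report that is uniquely correct nearby, and these constraints accumulate along chains of ties.

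**The four quadrants.** FFW classify problems by whether the target is a loss or a statistic, and whether predictions are discrete or continuous. Our bound applies to all four cases. Table 1 lists separations in three of them. In the fourth, we recover their bound for Bayes risks under weaker hypotheses.

| Target | Distributions | $\mathrm{elic}_{\rm cvx}$ | $\mathrm{cons}_{\rm cvx}$ |
|---|---|---|---|
| Q1: discrete loss, $n$ labels | all $p$ with $p_y\ge\eta/n$ | $\le3$ | $n-1$ |
| Q2: discrete statistic with polytopal level sets, $n$ labels | full simplex | $\le3$ | $n-1$ |
| Q3: bounded continuous loss | densities $\ge\eta$ on $[0,1]$ | $\le2$ | $\infty$ |

*Table 1: Separations, valid for every $n\ge4$ and $\eta\in(0,1)$.*

**Literature on consistency and elicitation.** Ramaswamy and Agarwal (2016) introduced the feasible subspace bound, which still underlies recent results for particular losses (Zhang, 2026). Agarwal and Agarwal (2015) connected calibration to elicitation. The flat bounds of FFW recover the feasible subspace bound for minimizable surrogates, and by construction never exceed $\mathrm{elic}_{\rm cvx}$.

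For polyhedral surrogates, indirect elicitation suffices for consistency with a suitable link (Finocchiaro et al., 2024). The closest work to ours is Khurana et al. (2025). They exhibit individual surrogates that indirectly elicit a target but have no calibrated link. They also introduce *strong* indirect elicitation, and prove it equivalent to calibration for differentiable strongly convex surrogates. Their counterexamples concern a fixed surrogate. Separating the two dimensions requires ruling out every low-dimensional convex surrogate, including nonsmooth ones with many minimizers.

**Contributions.** We first extract a stronger necessary condition from consistency (Theorem 5) and turn it into our main lower bound (Theorem 8 and Corollary 9). We then prove the separations in Table 1 (§5 and §6). The bound also shows that label noise raises the dimension of ordinal regression with a tolerance from $1$ to exactly $(n-1)/2$. Theorem 12 supplies a two-sided replacement for $\mathrm{elic}_{\rm cvx}\le\mathrm{cons}_{\rm cvx}$. Along the way, we remove minimizability from the discrete flat bounds on the simplex, as FFW conjectured one could (Appendix A).

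## 2 Setting

Let $\mathcal P$ be a convex set of distributions on a measurable label space $\mathcal Y$, and let $\Delta_{\mathcal Y}$ be the set of all distributions. For a loss $L$, write $L(u,p)=\mathbb E_pL(u,Y)$.

A *surrogate* is a loss $L:\mathbb R^d\times\mathcal Y\to\mathbb R$, $d\ge1$, that is convex in $u$ for each $y$, is integrable in $y$ under each $p\in\mathcal P$, and has Bayes risk $H(p)=\inf_uL(u,p)$ finite on $\mathcal P$. Its regret is $R_L(u,p)=L(u,p)-H(p)$, and its set of minimizers is $\Gamma(p)$. It is *minimizable* if $\Gamma(p)\neq\emptyset$ for all $p\in\mathcal P$, and *coercive* if $L(u,p)\to\infty$ as $|u|\to\infty$ for all $p\in\mathcal P$.

As an infimum of affine functions, $H$ is concave and upper semicontinuous on every finite-dimensional affine subspace of $\operatorname{aff}\mathcal P$, with values in $[-\infty,\infty)$. In particular, it is continuous along closed segments of $\mathcal P$.

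### 2.1 Property elicitation

A *property* $\gamma$ assigns to each $p\in\mathcal P$ a nonempty set $\gamma(p)\subseteq\mathcal R$ of correct reports. Its level sets are $\gamma_r=\{p:r\in\gamma(p)\}$. A target loss $\ell$ defines the property $\gamma(p)=\arg\min_r\ell(r,p)$. The target is *discrete* if $\mathcal R$ is finite, and *non-redundant* if each $r$ satisfies $\gamma(p)=\{r\}$ for some $p\in\mathcal P$.

**Definition 1 (Indirect elicitation).** A minimizable surrogate *indirectly elicits* $\gamma$ if some link $\psi:\mathbb R^d\to\mathcal R$ satisfies $\psi(\Gamma(p))\subseteq\gamma(p)$ for all $p\in\mathcal P$. It does so *strongly* (Khurana et al., 2025) if $\Gamma(p)\cap\Gamma(q)\ne\emptyset$ implies $\gamma(p)=\gamma(q)$.

### 2.2 Convex consistency dimension and elicitation complexity

Target error is measured by a function $\mu(r,p)\ge0$ that vanishes exactly when $r\in\gamma(p)$. For a target loss, $\mu$ is its regret. For finite $\mathcal R$, the choice of $\mu$ is immaterial.

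**Definition 2 (Consistent).** The pair $(L,\psi)$ is *consistent* if, for all $p\in\mathcal P$ and all sequences $(u_m)$,
$$R_L(u_m,p)\to0\quad\Longrightarrow\quad\mu(\psi(u_m),p)\to0.$$

This is the notion used by FFW, who require consistency only for data distributions concentrated on one feature value. Requiring more only preserves lower bounds.

**Definition 3 (Dimensions).** We write

- $\mathrm{elic}_{\rm cvx}$ for the least dimension of a minimizable surrogate that indirectly elicits the target;
- $\mathrm{cons}_{\rm cvx}$ for the least dimension of a minimizable surrogate with a consistent link;
- $\mathrm{cons}^*_{\rm cvx}$ for the same quantity without minimizability;
- $\mathrm{selic}_{\rm cvx}$ for the least dimension of a coercive surrogate that strongly indirectly elicits the target.

A discrete target on $n$ labels with closed level sets has $\mathrm{cons}^*_{\rm cvx}\le\mathrm{cons}_{\rm cvx}\le n-1$. Indeed, one can estimate $p$ by squared loss, project onto $\mathcal P$, and output a correct report for the result.

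**Label noise.** Let $\pi$ be the uniform distribution on $\mathcal Y$, and let $\eta\in(0,1)$. Replacing the label by a draw from $\pi$ with probability $\eta$ turns a clean distribution $q$ into $p=(1-\eta)q+\eta\pi$. Let $\mathcal P_\eta$ be the set of these noisy distributions. For a bounded function $g$ of the label, the unbiased correction (Natarajan et al., 2013)
$$g^\eta=\frac{g-\eta\,\mathbb E_\pi g}{1-\eta}$$
satisfies $\mathbb E_pg^\eta=\mathbb E_qg$. Minimizing a clean loss $\ell$ from noisy labels is therefore the problem with target loss $\ell^\eta$ on $\mathcal P_\eta$.

## 3 Consistency implies more than indirect elicitation

We work under the following condition.

**Condition 1.** The set $\mathcal R$ is a metric space on which each $\mu(\cdot,p)$ is lower semicontinuous. Either $L$ is minimizable or $\mathcal R$ is compact.

With the discrete metric, this covers every minimizable surrogate, and every surrogate for a discrete target.

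**Definition 4 (Forced report).** A report $r$ is *forced* at $p\in\mathcal P$ if there are $q\in\mathcal P$, $\epsilon_m\downarrow0$ and $r_m\to r$ such that $\gamma((1-\epsilon_m)p+\epsilon_mq)=\{r_m\}$.

This notion depends only on the target. For a non-redundant loss, every $r\in\gamma(p)$ is forced at $p$: choose $q$ with $\gamma(q)=\{r\}$.

**Theorem 5.** *Let $(L,\psi)$ be consistent and satisfy Condition 1. Define*
$$\sigma(p)=\{r:\ R_L(u_m,p)\to0\text{ and }\psi(u_m)\to r\text{ for some sequence }(u_m)\}.$$
*For all $p,q\in\mathcal P$:*

1. *$\emptyset\ne\sigma(p)\subseteq\gamma(p)$.*
2. *If $\epsilon_m\downarrow0$, $r_m\in\sigma((1-\epsilon_m)p+\epsilon_mq)$ and $r_m\to r$, then $r\in\sigma(p)$. In particular, $\sigma(p)$ contains every report forced at $p$.*
3. *If $R_L(\cdot,q)\le C\,R_L(\cdot,p)$ for some $C<\infty$, then $\sigma(p)\subseteq\sigma(q)$.*

*Proof.* For nonemptiness, use a constant sequence at a minimizer, or compactness of $\mathcal R$. If $r\in\sigma(p)$, then $\mu(r,p)\le\liminf\mu(\psi(u_m),p)=0$. This proves (1).

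For (2), put $p_m=(1-\epsilon_m)p+\epsilon_mq$. Choose $u_m$ with $R_L(u_m,p_m)\le1/m$ and with $\psi(u_m)$ within $1/m$ of $r_m$. Then
$$(1-\epsilon_m)L(u_m,p)\le H(p_m)+1/m-\epsilon_mH(q)\longrightarrow H(p),$$
so $r\in\sigma(p)$. The statement about forced reports follows using (1). Part (3) is immediate from the definition. ∎

## 4 Prediction dimension of consistent convex surrogates

We will place flats where the surrogate's Bayes risk is affine. These flats make sense without minimizers, they survive limits, and they may extend outside $\mathcal P$. The last feature lets us use them on the boundary of $\mathcal P$.

**Definition 6 (Flat, dominated).** A *$d$-flat* of a finite-dimensional convex set $Q$ is a nonempty intersection of $Q$ with an affine subspace of codimension at most $d$ in $\operatorname{aff}Q$. A distribution $q$ is *dominated* by $p$ if $q\le Cp$ for some $C<\infty$.

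Equivalently, a $d$-flat has the form $\{q\in Q:\mathbb E_qV=0\}$ for some $V:\mathcal Y\to\mathbb R^d$, as in FFW. For finite $\mathcal Y$, domination is inclusion of supports.

The following lemma is a form of Fenchel duality, proved in Appendix C.

**Lemma 7.** *For every surrogate $L$ and $p\in\mathcal P$, there are $p$-integrable $V:\mathcal Y\to\mathbb R^d$ and $c:\mathcal Y\to\mathbb R$ with $\mathbb E_pV=0$, $\mathbb E_pc=H(p)$, and*
$$L(u,y)\ge\langle V(y),u\rangle+c(y)\quad\text{for all }u,\text{ for }p\text{-almost every }y.$$
*Every distribution $q\le Cp$ with $\mathbb E_qV=0$, whether or not in $\mathcal P$, satisfies $H(q)=\mathbb E_qc$ and $R_L(\cdot,q)\le C\,R_L(\cdot,p)$.*

**Theorem 8 (Main lower bound).** *Let $(L,\psi)$ be consistent in dimension $d$ and satisfy Condition 1. Let $Q_0\subseteq\mathcal P$ be a finite-dimensional convex set and $p\in\operatorname{relint}Q_0$. For $k\ge0$, let $p_1,\dots,p_k\in\mathcal P$ be dominated by $p$, and put $Q_j=\operatorname{conv}(Q_{j-1}\cup\{p_j\})$.*

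*Suppose that for each $j=1,\dots,k$, some report $r_j$ is forced at every point of $\operatorname{relint}Q_{j-1}$ and is correct at no point of $\operatorname{relint}Q_j$. Then $d\ge k$, and $Q_0$ has a $(d-k)$-flat $F$ with*
$$p\in F\subseteq\bigcap_{r\in\sigma(p)}\gamma_r.$$
*In particular, $F\subseteq\gamma_r$ for at least one $r\in\gamma(p)$, and for every $r$ forced at $p$.*

*Proof.* Let $D_j$ be the direction space of $\operatorname{aff}Q_j$. We have $p_j\notin\operatorname{aff}Q_{j-1}$. Otherwise $\operatorname{relint}Q_{j-1}\subseteq\operatorname{relint}Q_j$, which is impossible because forced reports are correct by Theorem 5. Hence $\dim D_j=\dim D_0+j$, and
$$\operatorname{relint}Q_j=\{(1-t)x+tp_j:\ x\in\operatorname{relint}Q_{j-1},\ 0<t<1\}.$$

Let $\Omega$ be the interior, relative to $\operatorname{aff}Q_k$, of the set of probability distributions in $\operatorname{aff}Q_k$. Every point of $Q_k$ is dominated by $p$, so every element of $D_k$ has bounded density with respect to $p$. Therefore $p\in\Omega$. By convexity, $\Omega$ contains every half-open segment $[p,q)$ with $q\in Q_k$, and hence every $\operatorname{relint}Q_j$. Since $\Omega$ is relatively open, its points dominate one another.

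Call a subspace $W\subseteq D_k$ *null* at $x\in\Omega\cap\mathcal P$ if
$$H(x)=\lambda H(q)+(1-\lambda)H(q')\tag{1}$$
whenever $q,q'\in(x+W)\cap\Omega$, $0<\lambda<1$, and $x=\lambda q+(1-\lambda)q'$. Equation (1) gives $R_L(u,x)=\lambda R_L(u,q)+(1-\lambda)R_L(u,q')$ for all $u$. Every $q\in(x+W)\cap\Omega$ occurs in such a pair, so Theorem 5(3) yields
$$\sigma(x)\subseteq\sigma(q)\quad\text{for all }q\in(x+W)\cap\Omega\cap\mathcal P.\tag{2}$$

We prove by downward induction on $j$ that every $x\in\operatorname{relint}Q_j$ has a null subspace $W\subseteq D_j$ with $\dim W\ge\dim D_k-d$. For $j=k$, apply Lemma 7 at $x$ and take $W=\{v\in D_k:\int V\,dv=0\}$.

Assume the claim for $j\ge1$, and let $x\in\operatorname{relint}Q_{j-1}$. For $m\ge2$, the point $x_m=(1-1/m)x+p_j/m$ has a null subspace $W_m\subseteq D_j$ of the required dimension. Along a subsequence, the $W_m$ have constant dimension and converge to a subspace $W\subseteq D_j$.

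*The limit is null at $x$.* Let $q=x+(1-\lambda)v$ and $q'=x-\lambda v$ lie in $\Omega$, with $v\in W$. Choose $v_m\in W_m$ converging to $v$. For large $m$, equation (1) holds for $x_m$, $x_m+(1-\lambda)v_m$ and $x_m-\lambda v_m$. Since $H(x_m)\to H(x)$, upper semicontinuity gives $H(x)\le\lambda H(q)+(1-\lambda)H(q')$. Concavity gives the reverse inequality.

*The limit lies in $D_{j-1}$.* If not, $W$ contains $v=p_j-x+v'$ for some $v'\in D_{j-1}$. For small $t>0$,
$$x+tv=(1-t)\Big(x+\frac{t}{1-t}v'\Big)+tp_j\in\operatorname{relint}Q_j.$$
But $r_j\in\sigma(x)$, so (2) makes $r_j$ correct at $x+tv$, a contradiction. This completes the induction.

At $j=0$ we obtain a subspace $W\subseteq D_0$, null at $p$, with $\dim W\ge\dim D_0-(d-k)$. Thus $d\ge k$, and $F=(p+W)\cap Q_0$ is a $(d-k)$-flat. For $q\in F$, (2) gives $\sigma(p)\subseteq\sigma(q')$ for all $q'\in[p,q)$. Theorem 5(2) then gives $\sigma(p)\subseteq\sigma(q)\subseteq\gamma(q)$. ∎

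The case $k=0$ already removes a restriction of FFW, whose bounds need either an elicitable target or a unique correct report at $p$. Taking $Q_0$ to be a point instead gives a combinatorial bound.

**Corollary 9 (Chain bound).** *Let $\ell$ be a non-redundant target loss. Suppose that $p_0\in\mathcal P$ dominates $p_1,\dots,p_k\in\mathcal P$ and*
$$\gamma(p_0)\supsetneq\gamma(p_1)\supsetneq\dots\supsetneq\gamma(p_k).$$
*Then $\mathrm{cons}_{\rm cvx}(\ell)\ge k$. If $\ell$ is discrete, then also $\mathrm{cons}^*_{\rm cvx}(\ell)\ge k$.*

*Proof.* Take $Q_0=\{p_0\}$. The distributions $p_0,\dots,p_j$ share an optimal report, so at any strictly positive mixture of them the optimal set is $\bigcap_{i\le j}\gamma(p_i)=\gamma(p_j)$. All optimal reports are forced. Apply Theorem 8 with $r_j\in\gamma(p_{j-1})\setminus\gamma(p_j)$. ∎

## 5 Discrete-valued predictions

On a finite label space, all distributions in $\mathcal P_\eta$ dominate one another. Corollary 9 therefore applies to every chain of optimal sets of the clean loss.

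**Example: Ordinal regression with a tolerance.** For $k\ge1$, let $\mathcal Y=\{-2k,\dots,2k\}$, $\mathcal R=\{-k,\dots,k\}$, and
$$\ell(r,y)=\max(|r-y|-k,0).$$

Without noise, $\mathrm{cons}_{\rm cvx}(\ell)=1$. Use the same formula for real $r$, and link to the nearest point of $\mathcal R$. The expected surrogate is coercive, and its minimizers form an interval with integer endpoints that meets $[-k,k]$. Every point at distance less than $1/2$ from this interval links correctly.

The bijection $q\mapsto(1-\eta)q+\eta\pi$ preserves flats, so the bounds of FFW certify at most dimension $1$ under noise as well. However, $r$ is uniquely optimal at $(\delta_{r-k}+\delta_{r+k})/2$, and $\gamma(\delta_j)=\{j-k,\dots,k\}$ for $j=0,\dots,2k$. Corollary 9 gives the lower bound $2k$. Estimating the $2k$ differences $\ell^\eta(r,p)-\ell^\eta(0,p)$ by squared loss matches it. Hence, for every $\eta\in(0,1)$,
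$$\mathrm{cons}^*_{\rm cvx}(\ell^\eta)=\mathrm{cons}_{\rm cvx}(\ell^\eta)=2k=(|\mathcal Y|-1)/2.$$

To separate consistency from elicitation, we also need an upper bound on $\mathrm{elic}_{\rm cvx}$. The next lemma, proved in Appendix C, shows that one extra coordinate can carry an expectation chosen discontinuously from the others.

**Lemma 10.** *Let $V:\mathcal Y\to\mathbb R^m$ and $g_1,g_2,\ldots:\mathcal Y\to\mathbb R$ be bounded and measurable. Let $O_1,O_2,\ldots\subseteq\mathbb R^m$ be disjoint open sets. There is a strongly convex surrogate on $\mathbb R^{m+1}$ whose minimizer determines $\mathbb E_pV$, and also determines $\mathbb E_pg_j$ whenever $\mathbb E_pV\in O_j$.*

**Theorem 11.** *For every $n\ge4$ there is a discrete loss $\ell$ on $n$ labels, with $2n-3$ reports, such that for every $\eta\in(0,1)$, on $\mathcal P_\eta$,*
$$\mathrm{elic}_{\rm cvx}(\ell^\eta)\le3\qquad\text{and}\qquad\mathrm{cons}^*_{\rm cvx}(\ell^\eta)=\mathrm{cons}_{\rm cvx}(\ell^\eta)=n-1.$$

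*Proof.* Let $N=n-2$, $\mathcal Y=\{0,\dots,N+1\}$, $\mathcal R=\{\frac12,1,\frac32,\dots,N+\frac12\}$, and
$$\ell(r,y)=\begin{cases}(r-y)^2&y\in\{0,N+1\},\\ \mathbf 1\{r=y\}&1\le y\le N.\end{cases}$$
We describe distributions by their clean versions $q$.

*Lower bound.* Let $q^r$ be the distribution on $\{0,N+1\}$ with mean $r$. Report $r$ is uniquely optimal at $q^r$, so $\ell$ is non-redundant. The optimal set is

- $\mathcal R\setminus\{1,\dots,j\}$ at the uniform distribution on $\{1,\dots,j\}$, for $j=1,\dots,N$;
- $\{\frac12,\frac32\}$ at $(\delta_1+q^1)/2$;
- $\{\frac12\}$ at $q^{1/2}$.

Since $N\ge2$, these $n$ sets are strictly nested. Corollary 9 gives $n-1$, matching the general upper bound.

*Upper bound.* Let $V(y)=(1,y)\,\mathbf 1\{y\in\{0,N+1\}\}$, and write $\mathbb E_qV=(s,t)$. If $s=0$, report $\frac12$ is optimal. If $s>0$, then up to a term independent of $r$,
$$\ell(r,q)=s(r-t/s)^2+q_r,$$
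where $q_r=0$ for non-integer $r$. An integer $j$ with $|t/s-j|\ge\frac12$ is no better than one of $j\pm\frac12$. An optimal report is therefore determined by $(s,t)$, together with $q_j$ when $(s,t)$ belongs to
$$O_j=\{(s,t):s>0,\ |t/s-j|<\tfrac12\}.$$
These sets are open and disjoint. Apply Lemma 10 to $V^\eta$ and $g_j^\eta$, where $g_j=\mathbf 1\{y=j\}$. ∎

**Example: A statistic on the full simplex.** For target statistics, no noise is needed. Let $\mathcal Y=\{1,\dots,n\}$ with $n\ge4$, and put $v(p)=(p_{n-1}-\frac1n,\ p_n-\frac1n)$. Divide the plane into equal closed sectors $K_1,\dots,K_{2n-4}$ at the origin, in cyclic order. For $j=1,\dots,n-2$, declare

- $(j,0)$ correct when $v(p)\in K_{2j-1}$;
- $(j,\pm)$ correct when $v(p)\in K_{2j}$ and $\pm(p_j-\frac1n)\ge0$.

The level sets are full-dimensional polytopes tiling the simplex. Lemma 10 with $O_j=\operatorname{int}K_{2j}$ gives $\mathrm{elic}_{\rm cvx}\le3$. Every report is forced at the uniform distribution, which is the only point common to all level sets. Theorem 8 with $k=0$ and $Q_0=\Delta_{\mathcal Y}$ gives $\mathrm{cons}^*_{\rm cvx}=\mathrm{cons}_{\rm cvx}=n-1$.

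Eliciting one optimal report thus does not control consistency dimension. Under full support, eliciting all of them does.

**Theorem 12.** *Let $\mathcal Y$ be finite, let $\mathcal P$ be a polytope of full-support distributions, and let $\ell$ be a non-redundant discrete loss. Then*
$$\mathrm{cons}^*_{\rm cvx}(\ell)\le\mathrm{cons}_{\rm cvx}(\ell)\le\mathrm{selic}_{\rm cvx}(\ell)\le\big(\mathrm{cons}^*_{\rm cvx}(\ell)+2\big)^3.$$

The bound is independent of the numbers of labels and reports. The proof, in Appendix B, builds a new surrogate that identifies optimal sets one level of inclusion at a time. Starting from a consistent surrogate in dimension $d$, each level costs $O(d^2)$ coordinates, and Corollary 9 allows at most $d+1$ levels.

## 6 Continuous-valued predictions

With infinitely many labels, chains can be arbitrarily long. The following example uses Lebesgue densities with common support, as in the continuous setting of FFW.

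**Theorem 13.** *Let $\eta\in(0,1)$, and let $\mathcal P$ consist of the densities on $[0,1]$ bounded below by $\eta$. There is a bounded target loss, continuous on a compact report space, with $\mathrm{elic}_{\rm cvx}\le2$ and $\mathrm{cons}^*_{\rm cvx}=\mathrm{cons}_{\rm cvx}=\infty$.*

*Proof.* Partition $[0,1]$ into sets $B_0,B_1,\dots$ of positive measure. Choose disjoint open sets $O_j\subseteq(0,2^{-j})$, $j\ge1$, each having $0$ in its closure. Put $b_j(t)=\operatorname{dist}(t,\mathbb R\setminus O_j)$, $B_\infty=\emptyset$ and $b_\infty=0$. On the compact space $\mathcal R=[0,1]\times\{1,2,\dots,\infty\}$, define
$$\ell((t,j),y)=(t-\mathbf 1\{y\in B_0\})^2+\mathbf 1\{y\in B_j\}-\tfrac12b_j(t)^2.$$
This loss and its expectations are bounded and continuous in the report. Our target is $\ell^\eta$.

For a clean distribution $q$, write $q_j=q(B_j)$ and $x=q_0$. The excess loss of $(t,j)$ over $(x,\infty)$ is
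$$(t-x)^2+q_j-\tfrac12b_j(t)^2.\tag{3}$$
If $x\notin O_j$, then $b_j(t)\le|t-x|$ and (3) is nonnegative. So an optimal report is determined by $x$, together with $q_j$ when $x\in O_j$. Lemma 10 gives $\mathrm{elic}_{\rm cvx}\le2$.

Suppose $q_0=q_j=0$ for some finite $j\ge1$. Mix $q$ with the uniform distribution on $B_0$, giving the latter weights $x_m\in O_j$ with $x_m\downarrow0$. At the mixture, (3) is negative for $(x_m,j)$, so every optimal report has second coordinate $j$. The optimal first coordinate $t_m$ is unique, because
$$t^2-b_j(t)^2=\sup_{z\notin O_j}(2tz-z^2)$$
is convex and hence (3) is strictly convex in $t$. As $b_j(t)\le t$, we have $(t_m-x_m)^2\le t_m^2/2$, so $t_m\to0$. Thus $(0,j)$ is forced at $q$. On the other hand, $(0,j)$ is incorrect whenever $q_0=0<q_j$.

Let $p_j$ be the noisy version of the uniform distribution on $B_{j+1}$. These densities are bounded above and below, so they dominate one another. Theorem 8 applies for every $k$, with $Q_0=\{p_0\}$ and $r_j=(0,j+1)$. ∎

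We also recover the Bayes risk bound of FFW, which builds on Frongillo and Kash (2021), without assuming densities.

**Corollary 14.** *Let a loss $\ell$ elicit $\gamma$ and have Bayes risk $\underline\ell$. Suppose $\gamma_r=\{p\in\mathcal P:\mathbb E_pV=0\}$, where $V:\mathcal Y\to\mathbb R^m$ satisfies $0\in\operatorname{int}\{\mathbb E_pV:p\in\mathcal P\}$. If $\underline\ell$ is nonconstant on $\gamma_r$, then $\mathrm{cons}_{\rm cvx}(\underline\ell)\ge m+1$. The bound holds without minimizability when consistency means convergence of the reports to $\underline\ell(p)$.*

*Proof.* For the last assertion, Condition 1 holds with $\mathcal R=[-\infty,\infty]$ and $\mu$ the distance to $\underline\ell(p)$ in a compatible metric.

Choose $m+1$ distributions in $\mathcal P$ whose $V$-means form a simplex with $0$ in its interior. Let $a\in\gamma_r$ be their mixture with $V$-mean zero, and choose $b\in\gamma_r$ with $\underline\ell(b)\ne\underline\ell(a)$. Together with $b$, these distributions span an $(m+1)$-simplex $Q_0$. It has $p=(a+b)/2$ in its relative interior, and $Q_0\cap\gamma_r=[a,b]$.

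If $d\le m$, Theorem 8 gives a nontrivial segment in $Q_0$, centered at $p$, on which $\underline\ell$ is constant. On this segment, $\ell(r,\cdot)-\underline\ell$ is affine, nonnegative, and zero at the center, so it vanishes. The segment therefore lies in $[a,b]$. But $\underline\ell$ is affine and nonconstant there, a contradiction. ∎

## 7 Conclusions and future work

Chains of ties impose a cost in prediction dimension that adds to the cost detected by flats. Indirect elicitation can miss this cost almost entirely, whereas strong indirect elicitation captures consistency dimension up to a cube in the setting of Theorem 12.

Our separations for target *losses* use ties on the boundary of $\mathcal P_\eta$. We do not settle whether the gap is unbounded for discrete losses on the full simplex; there we prove it only for statistics. We also do not know the best exponent in Theorem 12.

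## A Reconstructing the flat bounds

Let $\mathcal Y$ be finite and $p\in\operatorname{relint}\mathcal P$. Theorem 8 gives a $d$-flat $F$ with $p\in F\subseteq\gamma_{r'}$ for some $r'\in\gamma(p)$. If $\ell$ elicits $\gamma$ and $r\in\gamma(p)$, then $\ell(r,\cdot)-\ell(r',\cdot)$ is affine and nonnegative on $F$, and vanishes at $p\in\operatorname{relint}F$. Hence $F\subseteq\gamma_r$. This is the consistency bound of FFW for elicitable targets. The next statement covers boundary points of the simplex without minimizability.

**Proposition 15.** *Let $\mathcal Y$ and $\mathcal R$ be finite, let $\mathcal P=\Delta_{\mathcal Y}$, and let $(L,\psi)$ be consistent in dimension $d$. Every $p$ lies in a $d$-flat contained in some level set of $\gamma$.*

*Proof.* Take $V$ from Lemma 7. Suppose its values on $\operatorname{supp}p$ span a proper subspace of $\mathbb R^d$. Then the conditions $q(\mathcal Y\setminus\operatorname{supp}p)=0$ and $\mathbb E_qV=0$ define a $d$-flat. By Lemma 7 and Theorem 5, it lies in $\gamma_r$ for any $r\in\sigma(p)$.

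Otherwise, $\mathbb E_pV=0$ implies $\max_{y\in\operatorname{supp}p}\langle V(y),u\rangle\ge a|u|$ for some $a>0$. Each $L(\cdot,y)$ is bounded below by $H(\delta_y)$, so $L(\cdot,p)$ is coercive and has a minimizer $u$. As in FFW, choose $V'(y)\in\partial L(u,y)$ with $\mathbb E_pV'=0$. Then $u$ is optimal on the flat $\{q:\mathbb E_qV'=0\}$, which therefore lies in $\gamma_{\psi(u)}$. ∎

## B Proof of Theorem 12

The first inequality is immediate. The second is the analogue of the sufficiency theorem of Khurana et al. (2025), and has a short proof here. Given a coercive surrogate that strongly indirectly elicits $\gamma$, the sets $C_r=\bigcup_{p\in\gamma_r}\Gamma(p)$ are closed. Link $u$ to an $r$ minimizing $\operatorname{dist}(u,C_r)$. The compact set $\Gamma(p)$ lies in $C_r$ for $r\in\gamma(p)$ and misses $C_r$ otherwise. Minimizing sequences approach $\Gamma(p)$, so the link is consistent.

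For the third inequality, fix any consistent $(L,\psi)$ in dimension $d$. By non-redundancy, $\sigma=\gamma$. Put $e=d(d+3)/2$.

### B.1 Supporting statements

We may work with convex Lipschitz losses $M$ on a compact convex domain $U$. To extend such a loss, take $\Lambda$ larger than its Lipschitz constant $\Lambda_0$ and set
$$\widetilde M(u,y)=\min_{v\in U}\{M(v,y)+\Lambda|u-v|\}.$$
This is convex, agrees with $M$ on $U$, and is at least $M(\operatorname{proj}_Uu,y)+(\Lambda-\Lambda_0)\operatorname{dist}(u,U)$. It is therefore a coercive surrogate with the same minimizers.

The first lemma selects a well-centered near-minimizer of $L$, using a penalized version of John's (1948) maximal ellipsoid.

**Lemma 16.** *Let $K\subseteq\mathcal P$ be compact, with $\gamma|_K$ locally constant. There is a smooth surrogate on $\mathbb R^e$, strongly convex for each label, whose minimizer $w(\cdot)$ satisfies*
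$$p\in K,\quad q\in\mathcal P,\quad w(p)=w(q)\quad\Longrightarrow\quad\gamma(q)\subseteq\gamma(p).$$

*Proof.* Let $H_r(p)=\inf\{L(u,p):\psi(u)=r\}$. Since $\sigma=\gamma$, this function is finite, and $H_r(p)=H(p)$ exactly when $r\in\gamma(p)$. Both $H_r$ and $H$ are upper semicontinuous. They are also lower semicontinuous, being finite concave functions on a polytope (Rockafellar, 1970, Theorem 10.2). Compactness gives $a>0$ such that
$$H_r(p)\ge H(p)+a\quad\text{whenever }p\in K,\ r\notin\gamma(p).\tag{4}$$
Fix $C$ with $p\le Cq$ for all $p,q\in\mathcal P$, and let $\delta>0$. By compactness again, there is a closed ball $B$ such that whenever $r\in\gamma(q)$, some $v\in B$ has $\psi(v)=r$ and $R_L(v,q)\le\delta$.

Let $\xi$ be uniform on the unit ball $\mathbb B\subseteq\mathbb R^d$. For symmetric positive definite $Q$ with $u+Q\mathbb B\subseteq B$, define the convex loss
$$M((u,Q),y)=\mathbb E_\xi L(u+Q\xi,y)-\delta\log\det Q.$$
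Because $L$ is bounded on $B$, minimizers exist and have determinants bounded away from zero, uniformly over $\mathcal P$.

Suppose $(u,Q)$ minimizes $M$ for both $p\in K$ and $q\in\mathcal P$, and that $r\in\gamma(q)\setminus\gamma(p)$. Take $v$ as above. Put $f=R_L(\cdot,q)$ and $\bar f=\mathbb E_\xi f(u+Q\xi)$.

Shrinking the ellipsoid toward $v$ by the factor $1-t$ shows that $0\le t(\delta-\bar f)-\delta d\log(1-t)$. Letting $t\downarrow0$ and using Jensen's inequality,
$$f(u)\le\bar f\le(d+1)\delta.$$
The same argument for $p$ gives $R_L(u,p)\le(d+1)\delta$.

Next, for a unit vector $\omega$ and small $t>0$, consider the ellipsoid parametrized by
$$\xi\mapsto(1-t)(u+Q\xi)+t\Big(u+\frac{1+\langle\omega,\xi\rangle}{2}(v-u)\Big).$$
It lies in $B$. It is an admissible competitor, because polar decomposition makes its matrix symmetric without changing its uniform measure. By convexity, the average of $f$ over it is at most $\bar f+t\delta/2$. Its log-determinant has derivative $-d+\frac12\langle\omega,Q^{-1}(v-u)\rangle$ at $t=0$. Optimality, for every $\omega$, gives
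$$|Q^{-1}(v-u)|\le2d+1.$$

Put $v'=u-(v-u)/(4d+2)$. Then $v'+\frac12Q\mathbb B\subseteq u+Q\mathbb B$, so Jensen's inequality and $f\ge0$ give $f(v')\le2^d\bar f$. With $\lambda=1/(4d+3)$ we have $u=\lambda v+(1-\lambda)v'$. The function
$$J(y)=\lambda L(v,y)+(1-\lambda)L(v',y)-L(u,y)$$
is nonnegative, and $\mathbb E_qJ\le2^d(d+1)\delta$. By (4),
$$\lambda a\le\lambda R_L(v,p)\le R_L(u,p)+\mathbb E_pJ\le(1+2^dC)(d+1)\delta.$$
Fixing $\delta$ small enough makes this impossible.

Finally, restrict $M$ by a positive lower bound on $\det Q$ that retains all minimizers, and extend it to $\mathbb R^e$ as above. Convolve with a smooth probability kernel supported in a ball of radius $\tau$, and add $\tau|\cdot|^2$. These losses are uniformly coercive and converge locally uniformly as $\tau\downarrow0$. If the lemma failed for a sequence $\tau\downarrow0$, a subsequence would converge to a common minimizer for some $p\in K$ and $q\in\mathcal P$ with $\gamma(q)\not\subseteq\gamma(p)$. Here we use compactness of $\gamma_r$ and $K\setminus\gamma_r$. We have just excluded this. ∎

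Let $U$ be the product of the closed unit balls in $\mathbb R^e$ and $\mathbb R^{d+1}$.

**Lemma 17.** *For $K$ as in Lemma 16, there are a smooth loss $N$ on $U$, with positive definite Hessian for each label, and a closed set $A\subseteq U$ with the following properties. For $p\in K$, the minimizer lies in $A$. For any $p\in\mathcal P$, if the minimizer lies in $A$, then it determines $\gamma(p)$, and $\gamma(p)$ is a value of $\gamma$ on $K$.*

*Proof.* For each value $S$ of $\gamma$ on $K$, let $K_S=\{p\in K:\gamma(p)=S\}$ and $G_S=\bigcap_{r\in S}\gamma_r$. Let $F_S$ be the smallest face of $\mathcal P$ containing $G_S$. A relative interior point of $G_S$ lies in $\operatorname{relint}F_S$. Theorem 8 at that point, with $k=0$ and $Q_0=F_S$, shows that $G_S$ has codimension at most $d$ in $F_S$.

One further equation exposes $F_S$ in $\mathcal P$. So there is $V_S:\mathcal Y\to\mathbb R^{d+1}$ whose mean vanishes, within $\mathcal P$, exactly on $\mathcal P\cap\operatorname{aff}G_S$. All reports in $S$ have equal expected loss there. Consequently,
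$$\gamma(p)\subseteq S\ \text{ and }\ \mathbb E_pV_S=0\quad\Longleftrightarrow\quad\gamma(p)=S.\tag{5}$$

Take the surrogate $M$ of Lemma 16, rescaled so that $w(\mathcal P)$ lies in the open unit ball. The sets $w(K_S)$ are compact and disjoint. Choose smooth $\beta_S$ equal to $1$ on $w(K_S)$ and $0$ on the other such sets. Define
$$N((w,z),y)=M(w,y)+|z|^2-\epsilon\sum_S\beta_S(w)\langle z,V_S(y)\rangle,\qquad A=w(K)\times\{0\}.$$
For small $\epsilon>0$, the Hessian is positive definite on $U$. For $p\in K$, the point $(w(p),0)$ is critical and hence is the minimizer. Conversely, if $(w,0)$ minimizes for $p$ and $w\in w(K_S)$, the first-order conditions give $w=w(p)$ and $\mathbb E_pV_S=0$. Lemma 16 and (5) give $\gamma(p)=S$. ∎

### B.2 Proving the cubic bound

The *depth* of a value $S$ of $\gamma$ is the largest $i$ for which there are values $S\subsetneq S_1\subsetneq\dots\subsetneq S_i$. Let $Z_i$ be the set of $p$ for which $\gamma(p)$ has depth at most $i$. Then $Z_{-1}=\emptyset$, and Corollary 9 gives $Z_d=\mathcal P$. Since $\gamma(q)\subseteq\gamma(p)$ for $q$ near $p$, each $Z_i$ is closed, and $\gamma$ restricted to $Z_i\setminus Z_{i-1}$ is locally constant.

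For $i=-1,\dots,d$, we construct a Lipschitz loss $M((u,x),y)$, with $u$ in a compact convex set and $x\in[0,1]$, such that:

- **(a)** $M-x^2$ is convex for each label.
- **(b)** For each $p\in\mathcal P$ and each minimizer $(u,x)$, we have $x=0$ if and only if $p\in Z_i$. In that case $u$ determines $\gamma(p)$.

For $i=-1$, take $(x-1)^2$, with no variable $u$.

*Construction.* Suppose $M$ works for $i-1$. By (a), the $x$-coordinate $x(p)$ of a minimizer is unique. It is continuous in $p$ by compactness. For $j\ge0$, apply Lemma 17 to the compact set
$$K_j=\{p\in Z_i:x(p)\ge2^{-j-2}\}\subseteq Z_i\setminus Z_{i-1},$$
obtaining $N_j$ and $A_j$. Let $I_j=(2^{-j-1},2^{-j+1})$, so that intervals of the same parity are disjoint. Choose smooth nonnegative functions as follows:

- $\phi_j$ is positive exactly on $I_j$;
- $\theta_j$ has compact support in $I_j$, and at each point of $(0,1]$ some $\theta_j$ is positive;
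- $a_j$ vanishes exactly on $A_j$.

Introduce variables $w_0,w_1\in U$ and $x'\in[0,1]$, and write $w_{[j]}=w_{j\bmod2}$. Define
$$T_j=\epsilon_j\phi_j(x)^2N_j(w_{[j]},y)-\epsilon_j'\,x'\theta_j(x)a_j(w_{[j]}),\qquad M'=M+x'^2+\sum_{j\ge0}T_j.$$
Choose $\epsilon_j,\epsilon_j'>0$ so that $T_j+2^{-j-2}(x^2+x'^2)$ is convex, and so that $T_j$ and its first partial derivatives are at most $2^{-j-2}$ in absolute value.

This choice is possible. If $\nabla^2N_j\succeq\nu I$, the second derivative of $\phi_j^2N_j$ in direction $(s,b)$ is
$$(\phi_j^2)''N_js^2+4\phi_j\phi_j's\langle\nabla N_j,b\rangle+\phi_j^2\,b^\top\nabla^2N_j\,b\ \ge\ \tfrac\nu2\phi_j^2|b|^2-C_js^2$$
for a constant $C_j$. For small $\epsilon_j$ and $\epsilon_j'=0$, the required Hessian in $(x,w_{[j]},x')$ is therefore positive semidefinite, and is uniformly positive definite where $x\in\operatorname{supp}\theta_j$. A sufficiently small $\epsilon_j'>0$ preserves convexity.

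The sum $T=\sum_jT_j$ is $C^1$. At most two of its terms are active at any $x$, so $|\partial_xT|\le x$. Also, $M'-x'^2/2$ is convex. Thus $2M'$ satisfies (a), with $x'$ as its distinguished coordinate.

*Verification of (b).* Fix $p$, and consider a point minimizing $M'(\cdot,p)$ with $x'$ held fixed. Since $T$ is $C^1$, the pair $(u,x)$ minimizes $M(\cdot,p)+\beta x$, where $\beta$ is the expected value of $\partial_xT$ at the point. By (a),
$$|x-x(p)|\le|\beta|/2\le x/2.\tag{6}$$
If $x'=0$ and $x\in I_j$, then $w_{[j]}$ minimizes $N_j(\cdot,p)$. Moreover, at $x'=0$,
$$\partial_{x'}M'=-\sum_j\epsilon_j'\theta_j(x)a_j(w_{[j]}).\tag{7}$$

Let $p\in Z_i$, and minimize subject to $x'=0$. Whenever $x\in I_j$, (6) gives $p\in K_j$, so $w_{[j]}\in A_j$. Hence (7) vanishes. The nonsmooth term $M$ does not involve $x'$, so the point is a global minimizer. By strong convexity in $x'$, every minimizer has $x'=0$.

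Conversely, suppose a global minimizer has $x'=0$. Then (7) is nonnegative, so each of its summands vanishes. There are two cases.

- If $x=0$, then $\beta=0$ and $(u,0)$ minimizes $M(\cdot,p)$. Thus $p\in Z_{i-1}$, and $u$ determines $\gamma(p)$.
- If $x>0$, choose $j$ with $\theta_j(x)>0$. Then $w_{[j]}\in A_j$. By Lemma 17, it determines $\gamma(p)$, which has depth $i$.

This proves (b) and completes the induction.

At $i=d$, every minimizer determines $\gamma(p)$. Each step adds $2(e+d+1)+1=d^2+5d+3$ coordinates. Extending the final loss to the whole space gives
$$\mathrm{selic}_{\rm cvx}(\ell)\le1+(d+1)(d^2+5d+3)\le(d+2)^3.\qquad∎$$

## C Omitted proofs

*Proof of Lemma 7.* We use two standard facts. For a finite convex integrand that is integrable at every $u$, each subgradient of $L(\cdot,p)$ at $u$ is the mean of an integrable selection from $\partial L(u,\cdot)$ (Ioffe and Tikhomirov, 1969). An $L^1$-bounded sequence of random vectors has a subsequence whose Cesàro means converge almost surely to an integrable limit (Komlós, 1967).

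Let $u_m$ minimize $L(u,p)+|u|^2/(2m)$. The minimum values tend to $H(p)$, so $L(u_m,p)\to H(p)$ and $|u_m|^2/m\to0$. Choose $V_m(y)\in\partial L(u_m,y)$ with $\mathbb E_pV_m=-u_m/m$. The affine functions
$$a_m(u,y)=L(u_m,y)+\langle V_m(y),u-u_m\rangle$$
satisfy $a_m\le L$, and $a_m(u,p)\to H(p)$ for every $u$. Hence $a_m(u,\cdot)$ is bounded in $L^1(p)$ for each $u$.

Apply Komlós's theorem to the values at $0$ and the $d$ coordinate vectors. This gives an affine limit $a(u,y)=\langle V(y),u\rangle+c(y)\le L(u,y)$ with integrable coefficients. Fatou's lemma, applied to the Cesàro means of $L-a_m$, gives $a(u,p)\ge H(p)$ for every $u$. An affine function bounded below is constant, so $\mathbb E_pV=0$. Since $a\le L$, also $\mathbb E_pc=H(p)$.

If $q\le Cp$ and $\mathbb E_qV=0$, integrating $L-a\ge0$ gives
$$0\le L(u,q)-\mathbb E_qc\le C\,R_L(u,p).$$
Taking the infimum over $u$ shows $H(q)=\mathbb E_qc$, and the regret bound follows. ∎

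*Proof of Lemma 10.* Choose smooth $\phi_j\ge0$, positive exactly on $O_j$, with bounded derivatives up to order two. A rapidly weighted sum of bump functions on balls covering $O_j$ will do. Set $\Phi(x,y)=\sum_j\phi_j(x)g_j(y)$ and
$$L((x,w),y)=\tfrac12|x-V(y)|^2+\tfrac12w^2-\Phi(x,y)\tanh w.$$
Scale the $\phi_j$ to make $\sum_j\|\phi_j\|_{C^2}\|g_j\|_\infty$ small enough that the last term has Hessian of norm at most $\frac12$ and each $\|g_j\|_\infty\nabla\phi_j$ is $\frac12$-Lipschitz. Then $L$ is strongly convex, and its minimizer under $p$ satisfies
$$x-\mathbb E_pV=\nabla_x\Phi(x,p)\tanh w,\qquad w\cosh^2w=\Phi(x,p).$$

Both $\phi_j$ and $\nabla\phi_j$ vanish outside $O_j$. If $x$ lies in no $O_j$, the first equation gives $\mathbb E_pV=x$. If $x\in O_j$, it gives
$$|x-\mathbb E_pV|\le\tfrac12\operatorname{dist}(x,\mathbb R^m\setminus O_j),$$
so $\mathbb E_pV\in O_j$. Thus $x\in O_j$ if and only if $\mathbb E_pV\in O_j$. In that case, the second equation yields $\mathbb E_pg_j=w\cosh^2w/\phi_j(x)$, and the first then yields $\mathbb E_pV$. ∎
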